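# Precedence Constrained Scheduling by Water-Filling: A Short Proof of the Factor 2

Claude

*Autonomous unpublished manuscript*

## Abstract

Chekuri and Motwani gave a combinatorial 2-approximation algorithm for minimizing the sum of weighted completion times of precedence constrained jobs on one machine. We give a short, self-contained proof of their theorem. Each job pours its processing time into vessels belonging to itself and its successors, and the jobs are then sorted by water height. The analysis consists of two comparisons of volumes and one chain of inequalities. It uses no linear programs, flows, exchange arguments or induction on the instance. The algorithm is strongly polynomial, and takes $O(n^2)$ arithmetic operations for $n$ jobs when the precedence order is given as a matrix. The same analysis also covers the original algorithm.

## 1 Introduction

An instance of our problem consists of $n$ jobs and a directed acyclic graph on them. Job $j$ has a processing time $p_j\ge 0$ and a weight $w_j\ge 0$. The jobs are to run on one machine, without preemption, in an order that respects the graph. We wish to minimize $\sum_j w_jC_j$, where $C_j$ is the time at which $j$ finishes. The problem is NP-hard [10], and under a variant of the Unique Games Conjecture no constant ratio below 2 is achievable in polynomial time [2].

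The ratio 2 has been reached in several ways. Pisaruk [12] obtained it through submodular ordering, Hall et al. [7] by rounding a linear program, and Chudak and Hochbaum [4] from a half-integral relaxation. Chekuri and Motwani [3], and independently Margot, Queyranne and Wang [11], repeatedly remove a precedence closed set with the least ratio of processing time to weight. The proof in [3] has three parts: Sidney's decomposition theorem [15], a lower bound for instances that do not decompose, and a parametric maximum flow computation. Goemans and Williamson [6] explained the guarantee geometrically, using two-dimensional Gantt charts. The decomposition still has to be computed in their approach.

The simplest complete proof we know of, and the closest to ours, is due to Jäger and Warode [8]. They avoid flows by simulating a preemptive round-robin schedule in which blocked jobs lend their weight to available predecessors, and they state a running time of $O(n^2)$. Their analysis is an induction on the number of jobs. At the first completion they form a residual instance, shorten an optimal schedule to fit it, and estimate the cost saved. A final step removes the preemptions.

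In this paper we prove the theorem with an algorithm that visits each job once, in any order, and then sorts. There is no preemptive schedule to simulate and no residual instance. The optimal schedule is never modified, and we use only the fact that its prefixes are precedence closed. The entire proof of the ratio is Lemma 1 together with Theorem 1. Section 4.1 bounds the running time. The rest is independent of the main proof: Section 4.2 applies Lemma 1 to the algorithm of [3], and Section 5 gives an expander-free example for the integrality gap proved there.

Several ingredients are borrowed. Water-filling is a standard rule in online allocation [9, 1], and Garg et al. [5] use a form of it to compute processing rates under precedence constraints. Our algorithm is also closely related to that of [8]. If one pours in topological order and reads height as a clock, one essentially obtains their round-robin rule with a particular choice of predecessors. The bound (B) below has the form of a round-robin completion time, and the halving of a symmetric double sum appears in both [3] and [8]. Our contribution is the one-pass formulation and the direct analysis that it permits.

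## 2 Preliminaries and Notation

Let $V$ be the set of jobs and $m$ the number of arcs. Processing times and weights are nonnegative integers; rational data can be scaled. We write $i\preceq j$ if $i=j$ or the graph has a path from $i$ to $j$. For $S\subseteq V$ let $p(S)=\sum_{j\in S}p_j$ and $w(S)=\sum_{j\in S}w_j$. Let $x^+=\max(x,0)$.

Idle time never helps, so a *schedule* is a topological order of the jobs. Its *cost* is $\sum_j w_jC_j$, and OPT denotes the least cost.

**Definition 1.** A set $S\subseteq V$ is *closed* if $i\preceq j$ and $j\in S$ imply $i\in S$.

Every prefix of a schedule is closed.

We assume that each job $i$ has some $k\succeq i$ with $w_k>0$. This loses nothing. The jobs that violate the assumption have weight zero, and all their successors violate it too. They can be found in linear time, set aside, and run last at no cost.

## 3 A Sufficient Condition for a Factor of 2

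**Lemma 1.** *Suppose that a schedule with completion times $C_j$, and numbers $h_j\ge0$, satisfy*

$$\sum_{k\in S}w_kh_k\le p(S)\qquad\text{for every closed set } S, \tag{A}$$

$$C_j\le\sum_{k\in V}w_k\min(h_j,h_k)\qquad\text{for every job } j. \tag{B}$$

*Then the schedule costs at most $2\,\mathrm{OPT}$.*

**Proof:** Number the jobs in the order of an optimal schedule, so that each set $\{1,\dots,j\}$ is closed. Then

$$\sum_j w_jC_j\;\le\;\sum_{j,k}w_jw_k\min(h_j,h_k)\;\le\;2\sum_j w_j\sum_{k\le j}w_kh_k\;\le\;2\sum_j w_j\sum_{k\le j}p_k\;=\;2\,\mathrm{OPT}.$$

The first step is (B), the second uses the symmetry of the summand in $j$ and $k$, and the third is (A). □

## 4 A 2-Approximation by Water-Filling

Give each job $k$ an empty vessel of width $w_k$. When filled to height $h_k$, it holds the volume $w_kh_k$. Each job $i$ pours $p_i$ units of water into the vessels $k\succeq i$, always filling the lowest ones first. Water never moves once it is poured.

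**Algorithm Pour.**

1. Set $h_k=0$ for all $k$.
2. For each job $i$, in any order, find a level $\lambda_i\ge 0$ with
$$\sum_{k\succeq i}w_k(\lambda_i-h_k)^+=p_i, \tag{1}$$
and set $h_k\leftarrow\max(h_k,\lambda_i)$ for all $k\succeq i$.
3. Run the jobs in nondecreasing order of $h_j$, breaking ties by a fixed topological order.

The level exists because the left side of (1) is continuous in $\lambda_i$, vanishes at $0$, and is unbounded.

**Theorem 1.** *Algorithm Pour outputs a schedule of cost at most $2\,\mathrm{OPT}$.*

**Proof:** The final heights are $h_j=\max_{i\preceq j}\lambda_i$. Hence $i\preceq j$ implies $h_i\le h_j$, and the output respects the precedence constraints. We check the two conditions of Lemma 1.

(A) The vessels of a closed set $S$ hold the volume $\sum_{k\in S}w_kh_k$. Vessel $k$ receives water only from jobs $i\preceq k$, so all of this volume came from jobs in $S$. These jobs poured $p(S)$ in total.

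(B) A job $i$ that runs no later than $j$ has $\lambda_i\le h_i\le h_j$, so all of its water lies at height at most $h_j$. These jobs poured $C_j$ in total, and the volume of all the water up to height $h_j$ is $\sum_k w_k\min(h_j,h_k)$. □

### 4.1 Computing the Levels

**Lemma 2.** *Algorithm Pour can be implemented with $O(n(n+m))$ arithmetic operations, or $O(n^2)$ if $\preceq$ is given as a matrix. All numbers that occur have polynomial length.*

**Proof:** Keep the vessels in a list sorted by current height. To handle job $i$, extract the sublist of vessels $k\succeq i$. This takes time $O(n+m)$ by graph search, or $O(n)$ from the matrix. The left side of (1) is the maximum of $\sum_{k\in A}w_k(\lambda_i-h_k)$ over the prefixes $A$ of this sublist. Therefore (1) is solved by

$$\lambda_i=\min_A\frac{p_i+\sum_{k\in A}w_kh_k}{w(A)},$$

where $A$ ranges over the prefixes of positive weight. One scan finds this minimum. The raised vessels now share a height, so they can be moved as a block to their new place in the list in time $O(n)$. Step 3 is one topological sort and one ordinary sort.

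Each pour multiplies a common denominator of the heights by an integer $w(A)\le w(V)$, so denominators are at most $w(V)^n$. No level exceeds $p(V)$, since each is at most the final height of a vessel of width at least 1. □

Theorem 1 and Lemma 2 give a combinatorial, strongly polynomial 2-approximation algorithm for arbitrary precedence constraints. This is the main result of [3].

### 4.2 The Minimum Rank Algorithm

The algorithm of [3] splits $V$ into blocks $B_1,\dots,B_q$. Let $R_t=V\setminus(B_1\cup\dots\cup B_{t-1})$. Among the sets of positive weight that are closed within $R_t$, the block $B_t$ is one of least *rank* $p(B)/w(B)$. Lemma 1 analyzes this algorithm as well, without Sidney's theorem.

**Theorem 2.** *Every schedule that runs the blocks in the order $B_1,\dots,B_q$ costs at most $2\,\mathrm{OPT}$.*

**Proof:** Let $\rho_t$ be the rank of $B_t$, and put $h_k=\rho_t$ for $k\in B_t$. The set $B_t\cup B_{t+1}$ was a candidate for $B_t$, so $\rho_t\le\rho_{t+1}$.

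If $S$ is closed, then $S\cap B_t$ is closed within $R_t$, so $\rho_t\,w(S\cap B_t)\le p(S\cap B_t)$. Summing over $t$ gives (A). For $j\in B_t$ we have

$$C_j\le\sum_{s\le t}p(B_s)=\sum_{s\le t}\sum_{k\in B_s}w_kh_k\le\sum_{k\in V}w_k\min(h_j,h_k),$$

which is (B). □

## 5 Integrality Gap of the Linear Ordering Relaxation

The relaxation of Potts [13] has a variable $\delta_{ij}\ge0$ for each ordered pair of distinct jobs. It minimizes $\sum_j w_j\big(p_j+\sum_{i\ne j}\delta_{ij}p_i\big)$ subject to

$$\delta_{ij}+\delta_{ji}=1,\qquad \delta_{ij}=1\ \text{ if } i\preceq j,\qquad \delta_{ij}+\delta_{jl}+\delta_{li}\le2$$

for distinct $i,j,l$. Chekuri and Motwani used expanders to show that its integrality gap approaches 2. Schulz and Uhan [14] studied random instances of the same two-level shape.

For completeness we prove the gap with an explicit instance. We keep the shape and the fractional solution from [3], and replace the expander by the family of all $k$-subsets. The price is a larger instance.

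**Theorem 3.** *For each integer $k\ge2$ there is an instance on which OPT is at least $2(k^2+1)/(k+1)^2$ times the value of the relaxation. This ratio tends to 2 as $k\to\infty$.*

**Proof:** Take $N=k^2$ jobs of processing time 1 and weight 0. For each $k$-subset of them, add a job of processing time 0 and weight 1 whose predecessors are the members of that subset.

Set $\delta_{ij}=1/2$ for incomparable jobs, and let the precedence order determine the other variables. A triangle constraint could fail only if two of its terms were 1, but then transitivity makes the third term 0. So $\delta$ is feasible. Each subset job contributes $k+(N-k)/2=(N+k)/2$ to the objective.

Now fix any schedule, and label the unit jobs $1,\dots,N$ in the order in which they run. A subset job finishes no earlier than the largest label in its subset. The average of this label over all subsets is

$$\binom Nk^{-1}\sum_{t=k}^N t\binom{t-1}{k-1}=k\binom Nk^{-1}\binom{N+1}{k+1}=\frac{k(N+1)}{k+1}.$$

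Dividing by $(N+k)/2$ and substituting $N=k^2$ gives the claim. □

## 6 Conclusions

The factor 2 follows from conditions (A) and (B) alone. Sidney's decomposition provides heights that satisfy them, but so does a single pass of water-filling, for which both conditions just compare volumes. Algorithm Pour may inspect a quadratic number of pairs even when the graph is sparse. We do not know whether its heights can be computed in time nearly linear in $n+m$.
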